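\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,tikz}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\phi}{\varphi}
\newcommand{\M}{\widehat{K}}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\Sys}{\mathcal S}
\newcommand{\go}[1]{\xrightarrow{#1}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\U}{\mathsf U}
\newcommand{\fin}{\mathrm{fin}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\skp}{\mathit{skip}}
\newcommand{\tile}{\mathit{tile}}
\newcommand{\open}{\mathit{open}}
\newcommand{\grid}{\mathit{grid}}
\newcommand{\keep}{\mathit{keep}}

\begin{document}

\title{What Can the Survivors Know? \\ A round threshold for the epistemic logic \\ of synchronous crash systems}
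\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Impure simplicial complexes are meant to model synchronous systems in which processes crash, but their three-valued epistemic logic has been axiomatized only over abstract complexes. We study the logic of the complexes that such systems produce. In a system, $n\geq 3$ agents with independent inputs and perfect recall run an arbitrary deterministic protocol over private channels for $r\geq1$ rounds. Agents may stay silent, at most $t$ of them crash, where $1\leq t<n$, and local variables are arbitrary properties of final local states. Let $\tau=\min(t,n-2)$, so that consensus among the survivors takes $\tau+1$ rounds. For every fixed $r\leq\tau$ the logic is undecidable, and over finite systems it is not recursively enumerable. If $r\geq\tau+1$ and $n\geq5$, or if $r\geq\tau+2$, it is the decidable logic of all complexes with at most $t$ dead agents per facet. For at least five agents, the logic is therefore decidable exactly when consensus is solvable. For full-information protocols this last equivalence holds for all $n\geq3$.
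\end{abstract}

\section{Introduction}

The local states that processes reach in a distributed protocol form a simplicial complex, in which states span a simplex if they occur together \cite{hkr}. Epistemic formulas can be interpreted on such complexes \cite{glr}. When processes crash in a synchronous system, some facets lack some of the processes, and the complex is impure.

Van Ditmarsch and Kuznets \cite{vdk} gave a three-valued semantics for impure complexes, in which statements about dead agents may be undefined. Its validities were axiomatized in \cite{rvdk}. Both works admit every impure complex as a model, while the intended models are those that come from synchronous systems. We ask whether the logic of impure complexes is the logic of these systems.

\begin{example}\label{ex.hexagon}
In the model below, a label $1_a$ marks a local state of agent $a$ with value $1$, and so on. Every facet is an edge, so one of the three agents is always dead.
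\begin{center}
\begin{tikzpicture}
\node (1) at (0,0) {$1_a$};
\node (2) at (1,1) {$1_b$};
\node (3) at (2.6,1) {$1_c$};
\node (4) at (3.6,0) {$0_a$};
\node (5) at (2.6,-1) {$0_b$};
\node (6) at (1,-1) {$0_c$};
\draw (1)--(2)--(3)--(4)--(5)--(6)--(1);
\end{tikzpicture}
\end{center}
Whenever both are alive, $a$ and $b$ agree, $b$ and $c$ agree, and $c$ and $a$ disagree. The agents know these three facts, know that they know them, and so on. No triangle could satisfy all three.

One round of communication cannot produce this state of knowledge. Suppose that $a$ crashed in that round. Then $b$ considers it possible that $c$ still received $a$'s message, and in that case $c$ considers it possible that nobody crashed. So there is a triangle two steps away, in which one of the facts is false. We will see that three rounds can produce this state of knowledge.
\end{example}

\paragraph*{Our results.}
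Fix $n\geq3$ agents, a bound $1\leq t<n$ on the number of crashes, and a number $r\geq1$ of rounds. We consider all deterministic protocols with independent inputs, perfect recall and private channels. An agent need not send a message in every round, and local variables may describe any property of its final state. Let $\tau=\min(t,n-2)$. The survivors can reach consensus in $r$ rounds if and only if $r>\tau$ \cite{fl,ds,dm}. (The case $t=n-1$ reduces to $t=n-2$, as disagreement takes two survivors.)

If $r\leq\tau$, the logic of these systems is \emph{undecidable}, and the logic of the finite ones has no recursive axiomatization. This holds for each fixed choice of $n,t,r$, in the basic language without time, common knowledge or distributed knowledge.

If $r>\tau$ and $n\geq5$, \emph{every} finite model with at most $t$ dead agents per facet is realized by a protocol: some components of the protocol complex map onto it, preserving the values of all formulas. The logic of the systems is then the decidable logic of these models. For $t=n-1$ it is the logic of \cite{vdk,rvdk}. For three or four agents we prove the same with one more round, and for three agents that round is necessary.

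So, for at least five agents, completeness of the abstract logic, decidability, and solvability of consensus are equivalent (Theorem~\ref{thm.main}). If only full-information protocols are admitted, decidability is equivalent to solvability of consensus for all $n\geq3$ (Theorem~\ref{thm.fip}).

\paragraph*{Relevance for distributed computing.}
The $t+1$ lower bound says that one particular state of knowledge takes time to attain. Our positive result says that, with five or more agents, no state of knowledge expressible in the language takes longer. From then on, whatever the language can say about all protocols can be proved by reasoning about abstract complexes. With fewer rounds, no algorithm can tell whether a given combination of knowledge and ignorance arises in some run of some protocol, over some sets of inputs.

\paragraph*{Survey of related works.}
The question which states of knowledge a class of systems can attain goes back to \cite{fhv}. It was answered for failure-free broadcast in \cite{lmr}. Knowledge under crash failures was analysed in \cite{dm}, and on simplicial complexes in \cite{gklr,nmn}. Section~\ref{sec.comparison} compares these works with ours and credits the techniques that we borrow.

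\paragraph*{Outline of our contribution.}
Section~\ref{sec.prelim} defines models and systems. Section~\ref{sec.words} shows how formulas can refer to earlier rounds. Section~\ref{sec.undec} proves undecidability, Section~\ref{sec.real} proves the realization theorem, and Section~\ref{sec.threshold} combines them. Sections~\ref{sec.comparison} and~\ref{sec.further} discuss the literature and open questions.

\section{Technical preliminaries: models and systems}\label{sec.prelim}

Throughout, $A=\{0,\dots,n-1\}$ is the set of agents, $n\geq3$, $1\leq t<n$, and $\tau=\min(t,n-2)$. Each agent $a$ has its own countably infinite set $P_a$ of local variables. We write $B-a$ for $B\setminus\{a\}$.

\paragraph*{Simplicial models.}
A \emph{simplicial model} $\C=(C,\chi,\ell)$ consists of a simplicial complex $C$, a colouring $\chi$ of its vertices by agents that is injective on every simplex, and a valuation with $\ell(v)\subseteq P_{\chi(v)}$. Maximal simplices are \emph{facets}. A simplex with all $n$ colours is \emph{full}. Two vertices are \emph{adjacent} if they span an edge.

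\begin{definition}[Language and semantics \cite{vdk}]
Formulas are given by $\phi::=p_a\mid\neg\phi\mid\phi\wedge\phi\mid\M_a\phi$, where $p_a\in P_a$. The other connectives are the usual abbreviations, and $K_a\phi:=\neg\M_a\neg\phi$. In a simplex $X$, a formula is true, false or undefined.
\begin{itemize}
\item $p_a$ is defined iff $X$ has an $a$-vertex $v$, and true iff moreover $p_a\in\ell(v)$.
\item $\neg\phi$ is defined iff $\phi$ is defined, and true iff $\phi$ is defined and not true.
\item $\phi\wedge\psi$ is defined (true) iff both conjuncts are defined (true).
\item $\M_a\phi$ is defined (true) iff $\phi$ is defined (true) in some simplex $Y$ with $a\in\chi(X\cap Y)$.
\end{itemize}
False means defined and not true. In a class of models, a formula is \emph{valid} if it is nowhere false, and \emph{satisfiable} if it is somewhere true.
\end{definition}

Thus $\phi$ is satisfiable iff $\neg\phi$ is not valid. We use two facts from \cite[Section~3]{vdk}. A formula that is true in $X$ is true in every simplex containing $X$ (\emph{monotony}). In a full simplex every formula is defined, so the connectives behave classically there.

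For non-empty $B\subseteq A$ let $\top_B:=\bigwedge_{b\in B}(p_b\vee\neg p_b)$. It is true in $X$ if $B\subseteq\chi(X)$, and undefined otherwise.

A model is \emph{$t$-bounded} if every facet has at least $n-t$ vertices. Let $\Lambda_t$ be the set of formulas valid in the $t$-bounded models. Then $\Lambda_{n-1}$ is the logic of all simplicial models.

\begin{lemma}\label{lem.fmp}
A formula that is false somewhere in a $t$-bounded model is false somewhere in a finite $t$-bounded model. The logic $\Lambda_t$ is decidable.
\end{lemma}
\begin{proof}
Let $\Phi$ be the set of subformulas of the formula. Identify two vertices of the same colour if every member of $\Phi$ has the same value in both, and let $q$ be the quotient map. Take the sets $q(X)$ as simplices, and keep the valuation of the variables in $\Phi$. This model is $t$-bounded and has at most $n\cdot3^{|\Phi|}$ vertices.

By induction, each member of $\Phi$ has the same value in $X$ and in $q(X)$. Only $\M_a\psi$ needs an argument, when $X$ has an $a$-vertex $v$. The simplices containing $q(v)$ are the images of the simplices containing a vertex $v'$ identified with $v$. So $\M_a\psi$ is defined (true) in $q(X)$ iff it is defined (true) in some such $v'$, iff it is defined (true) in $v$, and hence in $X$. The bound on the size gives decidability.
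\end{proof}

A \emph{cover} $\pi:\C'\to\C$ is a simplicial map that preserves colours and valuations, is surjective on vertices, and has this lifting property: if a facet $X$ of $\C$ contains $\pi(u)$, then $X=\pi(Y)$ for some simplex $Y$ containing $u$.

\begin{lemma}\label{lem.cover}
A cover $\pi$ is surjective on simplices, and every formula has the same value in $Y$ and in $\pi(Y)$. A composition of covers is a cover.
\end{lemma}
\begin{proof}
By passing to faces, $\pi$ maps the simplices containing $u$ onto the simplices containing $\pi(u)$. This gives surjectivity, closure under composition, and the modal case of an induction on formulas. The other cases are immediate.
\end{proof}

\paragraph*{Crash systems.}
The symbol $\varepsilon$ stands for the absence of a message.

\begin{definition}[System]
An \emph{$r$-round system} $\Sys$, where $r\geq1$, consists of non-empty input sets $I_a$ for $a\in A$, a protocol and a valuation. A \emph{state} of $a$ at time $0$ is a pair $(a,u)$ with $u\in I_a$. A state of $a$ at time $s>0$ consists of its state at time $s-1$ and, for each other agent, the message or $\varepsilon$ received from that agent in round $s$. The \emph{protocol} assigns to each state of $a$ at time $s-1$ and each $b\neq a$ the message, or $\varepsilon$, that $a$ sends to $b$ in round $s$. The \emph{valuation} assigns a subset of $P_a$ to each \emph{final} state of $a$, that is, each state at time $r$.

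The system is \emph{finite} if all $I_a$ are finite. It is a \emph{full-information system} if every agent always sends its state to all others.
\end{definition}

\begin{definition}[Run, protocol model]
A \emph{run} is given by an input vector $x\in\prod_aI_a$, a set of at most $t$ agents that \emph{crash}, and for each of these a crash round in $\{1,\dots,r\}$ and a set of recipients. In its crash round an agent's messages reach only these recipients. From the end of that round it has no state and sends nothing. All other messages are delivered, and a missing message is received as $\varepsilon$. Agents that do not crash \emph{survive}.

The final states of the survivors form the \emph{simplex of the run}. These simplices and their faces, with the evident colouring and the given valuation, form the \emph{protocol model} $\C(\Sys)$.
\end{definition}

We write $\rho\models\phi$ if $\phi$ is true in the simplex of the run $\rho$. By monotony, a formula is satisfiable in $\C(\Sys)$ iff it is true in some run. The failure-free run with input vector $x$ is denoted $\bar x$. The full simplices are exactly the simplices of these runs. We write $\rho\sim_B^s\sigma$ if all members of $B$ survive in both runs and each has the same state at time $s$ in both. As states record the past, $\rho\sim_B^{s+1}\sigma$ implies $\rho\sim_B^s\sigma$.

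Let $\Lambda_t^r$ be the set of formulas valid in the protocol models of all $r$-round systems, and $\Lambda_t^{r,\fin}$ the corresponding set for finite systems. Protocol models are $t$-bounded, so
\[ \Lambda_t\ \subseteq\ \Lambda_t^r\ \subseteq\ \Lambda_t^{r,\fin}. \]

\section{Knowledge of earlier rounds}\label{sec.words}

A protocol model contains only final states. We show that, if $r\leq\tau$, formulas can nevertheless refer to the relations $\sim_B^s$ for earlier times $s$.

A \emph{word} is a finite sequence of \emph{moves} $a\in A$ and \emph{tests} $B?$, where $\emptyset\neq B\subseteq A$. For the empty word let $\dia{}\phi:=\phi$, and let
\[ \dia{a\,w}\phi:=\M_a\dia{w}\phi,\qquad \dia{B?\,w}\phi:=\top_B\wedge\dia{w}\phi,\qquad [w]\phi:=\neg\dia{w}\neg\phi. \]
On the runs of a system, $\rho\go{a}\sigma$ means $\rho\sim_{\{a\}}^r\sigma$, and $\rho\go{B?}\sigma$ means that $\rho=\sigma$ and all members of $B$ survive. For a word $w$, the relation $\go{w}$ is the composition of the relations of its letters.

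\begin{lemma}\label{lem.paths}
In every system, $\rho\models\dia{w}\phi$ iff $\sigma\models\phi$ for some $\sigma$ with $\rho\go{w}\sigma$. If $w$ ends in $A?$, then $\bar x\models[w]\phi$ iff $\bar y\models\phi$ for all $y$ with $\bar x\go{w}\bar y$.
\end{lemma}
\begin{proof}
The first claim follows by induction on $w$. For a move, monotony lets us enlarge a witnessing simplex to the simplex of a run. The second claim follows because all formulas are defined in failure-free runs.
\end{proof}

For the rest of this section and in Section~\ref{sec.undec}, we assume $1\leq r\leq\tau$.

\begin{definition}
A set $B\subseteq A$ has \emph{level} $s$ if $|B|=n-1-s$. Sets of level $0,\dots,r$ are non-empty, and for these we define words $W_B$. If $B$ has level $r$, then $W_B$ is the single move $\min B$. If $B=\{k_1,\dots,k_m\}$ has level less than $r$, then
\[ W_B\ :=\ B?\,\bigl(W_{B-k_1}\,B?\ \cdots\ W_{B-k_m}\,B?\bigr)^{2rn+1}. \]
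\end{definition}

The next lemma is the classical chain argument for the consensus lower bound \cite{fl,ds,dm}, arranged so that one word serves for all protocols.

\begin{lemma}\label{lem.chain}
Let $B$ have level $s$, where $0\leq s\leq r$. In every system, $\rho\sim_B^s\sigma$ implies $\rho\go{W_B}\sigma$.
\end{lemma}
\begin{proof}
We use downward induction on $s$. The case $s=r$ is immediate, so let $s<r$.

For $s<q\leq r$ and $E\subseteq B$, obtain $\rho[q,E]$ from $\rho$ by changing the behaviour of each agent outside $B$ as follows. If it crashes before round $q$, nothing changes. If it crashes in round $q$, remove $E$ from its recipients. Otherwise, let it crash in round $q$, reaching everyone outside $E$. This is a run, since it has $|A\setminus B|=s+1\leq r\leq t$ crashes. Define $\sigma[q,E]$ likewise. Then:
\begin{enumerate}
\item $\rho\sim_B^r\rho[r,\emptyset]$, because the same messages are delivered.
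\item $\rho[q,E]\sim_{B-k}^q\rho[q,E\cup\{k\}]$ for $k\in B$, because up to round $q$ only deliveries to $k$ in round $q$ differ.
\item $\rho[q,B]\sim_B^r\rho[q-1,\emptyset]$ for $q>s+1$. In both runs, deliveries before round $q$ are as in $\rho$, and from round $q$ on $B$ receives nothing from outside.
\item $\rho[s+1,B]\sim_B^r\sigma[s+1,B]$. The members of $B$ have the same states at time $s$ in both runs, and afterwards receive nothing from outside.
\end{enumerate}
Items 1--3 lead from $\rho$ to $\rho[s+1,B]$ in $(r-s)(|B|+1)\leq rn$ steps, and likewise for $\sigma$. With item 4 we get a sequence of at most $2rn+1$ steps from $\rho$ to $\sigma$. The members of $B$ survive throughout, and each step is in $\sim_{B-k}^{s+1}$ for some $k\in B$.

By induction, such a step is a $W_{B-k}$-step. Also by induction, every $W_{B-k}$ relates each run of the sequence to itself. So one repetition of the bracket in $W_B$ can perform one step of the sequence, or stay in place.
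\end{proof}

The converse needs agents that are told enough. Call an input of $b$ \emph{informed} if, in every run in which $b$ has this input and survives, each message to $b$ from another survivor in rounds $2,\dots,r$ contains the sender's current state.

\begin{lemma}\label{lem.rigid}
Let $B$ have level $s<r$, and let $\rho\go{W_B}\sigma$. Then $\rho\sim_B^s\sigma$ in each of these cases:
\begin{enumerate}
\item the system is a full-information system;
\item $s\geq1$, and all members of $B$ have informed inputs in $\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use downward induction on $s$. The path from $\rho$ to $\sigma$ consists of steps $\rho'\go{W_{B-k}}\rho''$ between runs in which all members of $B$ survive. It suffices to show $\rho'\sim_B^s\rho''$ for one step. In case 2 we may assume that the inputs of $B$ in $\rho'$ are informed, because $\sim_B^s$ preserves these inputs.

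Some $b\in B-k$ has the same state at time $s+1$ in $\rho'$ and $\rho''$. This holds by definition if $s+1=r$, and by induction otherwise. In particular, $b$ has the same input in both runs. The other members of $B$ survive, so in both runs $b$ receives from each of them, in round $s+1$, its state at time $s$. The common state of $b$ at time $s+1$ therefore determines the states of all members of $B$ at time $s$.
\end{proof}

Let $w_j:=W_{A-j}\,A?$ for $j\in A$, and let $\U\phi:=[w_0\,w_1\cdots w_{n-1}]\phi$. The case $s=0$ of the two lemmas gives the following.

\begin{corollary}\label{cor.cyl}
If $x$ and $y$ differ at most at $j$, then $\bar x\go{w_j}\bar y$. In full-information systems the converse holds as well. In every system, $\bar x\models\U\phi$ iff $\phi$ is true in all failure-free runs.
\end{corollary}

We also need to change the input of $a$ while keeping its first message to another agent $c$. For $r\geq2$, with $B=A-a$ and $B-c=\{k_1,\dots,k_{n-2}\}$, let
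\[ w_{a,c}\ :=\ B?\,\bigl(W_{B-k_1}\,B?\ \cdots\ W_{B-k_{n-2}}\,B?\bigr)^{2n}\,A?. \]

\begin{lemma}\label{lem.message}
Let $r\geq2$. If $x$ and $y$ differ at most at $a$, and $a$ sends the same to $c$ in round $1$ on inputs $x_a$ and $y_a$, then $\bar x\go{w_{a,c}}\bar y$.
\end{lemma}
\begin{proof}
Starting from $\bar x$, let $a$ crash in round $1$ with recipients $B$, and remove recipients one at a time until only $c$ is left. Replace $x_a$ by $y_a$, and reverse the process to reach $\bar y$. Each of these $2n-1$ steps is in $\sim_{B-k}^1$ for some $k\in B-c$. Conclude by Lemma~\ref{lem.chain}, as at the end of its proof.
\end{proof}

We can now give an explicit validity that the logic of abstract complexes misses.

\begin{proposition}\label{prop.extra}
If $1\leq r\leq\tau$, then $\Lambda_t^r\neq\Lambda_t$.
\end{proposition}
\begin{proof}
Let $B=A-0$, and let
\[ \delta\ :=\ \top_B\wedge[W_B\,1](p_0\leftrightarrow p_1)\wedge[W_B](p_1\leftrightarrow p_2)\wedge[W_B\,2](p_2\leftrightarrow\neg p_0). \]
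Suppose $\rho\models\delta$, where $\rho$ has input vector $x$. Then $\rho\sim_B^0\bar x$, so each of the three words leads from $\rho$ to $\bar x$. Hence none of the three biconditionals is false in $\bar x$. This is impossible, as all are defined there. So $\neg\delta\in\Lambda_t^r$.

Now take the hexagon of Example~\ref{ex.hexagon} with $a,b,c=0,1,2$. Add one vertex for each remaining agent, and put these vertices in every facet. This model is $1$-bounded, and none of the biconditionals is false anywhere. In a facet with colours $B$ the three boxed formulas are defined, because all moves and tests of $W_B$ can be performed without leaving the facet, and its vertices of colours $1$ and $2$ have neighbours of colour $0$. So $\delta$ is true there, and $\neg\delta\notin\Lambda_t$.
\end{proof}

The chain in this proof never changes the input vector. So $\neg\delta$ remains valid if inputs are correlated, that is, if only some input vectors are allowed.

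\section{Undecidability before consensus}\label{sec.undec}

A \emph{domino system} is a finite set $T$ with relations $H,V\subseteq T^2$. A \emph{tiling} is a map $f:\mathbb N^2\to T$ such that $(f(i,j),f(i+1,j))\in H$ and $(f(i,j),f(i,j+1))\in V$ for all $i,j$. A \emph{periodic tiling} is such a map on $\mathbb Z_N^2$, for some $N\geq1$. We use the theorem of Gurevich and Koryakov \cite{gk,bgg}: no decidable set of domino systems contains all those with a periodic tiling and none of those without a tiling.

\paragraph*{Tilings as relations between three agents.}
Fix a domino system. For $a<3$ let $a^+=a+1$ and $a^-=a+2$, modulo $3$. Let $Q_a\subseteq P_a$ consist of variables $\nxt_a$, $\skp_a$, and $\tile_a^d$ for $d\in T$. Let $\grid$ be a Boolean formula saying that for each $a<3$ there is exactly one tile $d_a$ with $\tile_a^{d_a}$, and that
\[\begin{array}{l@{\qquad}l}
\nxt_0\wedge\nxt_1\to\skp_2, & \nxt_2\wedge\nxt_0\to\skp_1,\\
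\skp_2\to d_1=d_0, & \nxt_2\to(d_1,d_0)\in H,\\
\nxt_1\to d_2=d_0, & \skp_1\to(d_2,d_0)\in V.
\end{array}\]
A \emph{solution} consists of non-empty sets $J_0,J_1,J_2$ and, for each $a<3$ and each pair in $J_a\times J_{a^+}$, a truth assignment to $Q_a$, such that:
\begin{itemize}
\item[(S1)] for every triple in $J_0\times J_1\times J_2$, the assignments of its three pairs satisfy $\grid$;
\item[(S2)] for every $a<3$ and $u\in J_a$ there is $v\in J_{a^+}$ with $\nxt_a(u,v)$.
\end{itemize}

\begin{lemma}\label{lem.tiling}
If there is a solution, there is a tiling. If there is a periodic tiling on $\mathbb Z_N^2$, there is a solution with $J_0=J_1=J_2=\mathbb Z_N$.
\end{lemma}
\begin{proof}
By (S2), choose $u_i\in J_0$, $v_i\in J_1$ and $z_i\in J_2$, for $i\in\mathbb N$, with $\nxt_0(u_i,v_i)$, $\nxt_1(v_i,z_i)$ and $\nxt_2(z_i,u_{i+1})$. The first line of $\grid$ gives $\skp_2(z_i,u_i)$ and $\skp_1(v_{i+1},z_i)$. Put $f(i,j):=d_0(u_i,v_j)$.

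The second line, applied to $(u_i,v_j,z_i)$, gives $d_1(v_j,z_i)=f(i,j)$. Applied to $(u_{i+1},v_j,z_i)$, it then gives $(f(i,j),f(i+1,j))\in H$. The third line, applied to $(u_i,v_j,z_j)$ and $(u_i,v_{j+1},z_j)$, gives in the same way $d_2(z_j,u_i)=f(i,j)$ and $(f(i,j),f(i,j+1))\in V$.

Conversely, let $f$ be periodic. For $(u,v,z)\in\mathbb Z_N^3$, let $\nxt_0$, $\nxt_1$ and $\nxt_2$ mean $v=u$, $z=v$ and $u=z+1$, respectively. Let $\skp_1$ mean $v=z+1$, let $\skp_2$ mean $z=u$, and let $\skp_0$ be false. Put $d_0=f(u,v)$, $d_1=f(z,v)$ and $d_2=f(u,z)$. Then (S1) and (S2) hold.
\end{proof}

We will take the sets $J_a$ to be sets of inputs. For a word $w$ ending in $A?$ and a finite set $Q$ of variables, let
\[ \keep(w,Q)\ :=\ \bigwedge_{q\in Q}\bigl((q\to[w]q)\wedge(\neg q\to[w]\neg q)\bigr). \]
By Corollary~\ref{cor.cyl}, $\keep(w_j,Q)$ makes the values of $Q$ independent of the input of $j$, whatever the protocol. This takes care of (S1). The difficulty is (S2): under an arbitrary protocol, a $w_j$-path to a witness may also change inputs other than that of $j$.

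\paragraph*{One round, or full information.}
Let
\[ \Theta_1:=\top_A\wedge\U\Bigl(\grid\wedge\bigwedge_{a<3}\Bigl(\dia{w_{a^+}}\nxt_a\wedge\bigwedge_{j\notin\{a,a^+\}}\keep(w_j,Q_a)\wedge\bigwedge_{c\in A}\keep(c\,A?,Q_a)\Bigr)\Bigr). \]

\begin{proposition}\label{prop.one}
If there is a periodic tiling, $\Theta_1$ is satisfiable in a finite full-information system. If $\Theta_1$ is satisfiable in a full-information system, or if $r=1$ and $\Theta_1$ is satisfiable in any system, there is a tiling.
\end{proposition}
\begin{proof}
Given a solution on $\mathbb Z_N$, take the full-information system with all $I_a=\mathbb Z_N$. Agent $a<3$ evaluates $Q_a$ on its own input and the input received from $a^+$ in round $1$. If it received nothing, these variables are false. Between failure-free runs, $w_j$ changes just the input of $j$, in any way, and $c\,A?$ changes nothing. So $\Theta_1$ is true in every failure-free run.

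Conversely, let $\Theta_1$ be true in a run, necessarily failure-free, and put $J_a:=I_a$. The values of $Q_a$ in $\bar x$ depend only on $(x_a,x_{a^+})$, and (S1) holds. For (S2), take $x$ with $x_a=u$. There is a path $\bar x\go{w_{a^+}}\bar y$ with $\nxt_a(y_a,y_{a^+})$. In a full-information system $y_a=u$, and we are done.

If $r=1$, the path consists of single moves between runs in which $a$ survives. Suppose that a move by $c$ changes the input of $a$ from $u'$ to $u''$. Then $c\neq a$, and $a$ sends the same to $c$ on both inputs. So $c\,A?$ relates any two failure-free runs that differ only in that $a$ has input $u'$ in one and $u''$ in the other. Hence $\nxt_a(u',v)$ iff $\nxt_a(u'',v)$, for all $v$. Following the path backwards, we obtain $\nxt_a(u,y_{a^+})$.
\end{proof}

\paragraph*{More rounds and arbitrary protocols.}
Let now $2\leq r\leq\tau$. We ask for the witness in (S2) by a single move of the third agent $a^-$. Under any protocol, this move preserves the first message from $a$ to $a^-$. The move is useful only if $a^-$ is ignorant of the input of $a^+$, whereas Lemma~\ref{lem.rigid} needs informed agents. We therefore distinguish two kinds of inputs, called open and closed.

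Take new variables $\open_b\in P_b$ for $b\in A$, and let $O_B:=\bigwedge_{b\in B}\open_b$. Let $\theta$ be the conjunction of the following formulas, for all $a<3$.
\begin{align}
&\keep(w_j,\{\open_b\mid b\neq j\}) &&\text{for } j\in A \label{f.mode}\\
&O_{A-j}\to\keep(w_j,Q_a) &&\text{for } j\notin\{a,a^+\} \label{f.indep}\\
&O_A\to\keep(w_{a,a^-},Q_a) \label{f.msg}\\
&(O_{A-a^-}\wedge\neg\open_{a^-})\to\M_{a^-}(\top_A\wedge O_{A-a^-}\wedge\nxt_a) \label{f.witness}\\
&O_A\to\grid \label{f.grid}
\end{align}
Let $\Theta_2:=O_A\wedge\U\theta\wedge\bigwedge_{a<3}\neg\U\,\open_a$.

\begin{proposition}\label{prop.sound}
If $\Theta_2$ is satisfiable in an $r$-round system, there is a tiling.
\end{proposition}
\begin{proof}
A run satisfying $\Theta_2$ is failure-free, so $\theta$ is true in all failure-free runs. By \eqref{f.mode}, the value of $\open_b$ in $\bar x$ depends only on $x_b$. Let $J_b$ be the set of inputs for which it is true. Each $J_b$ is non-empty, and $J_a\neq I_a$ for $a<3$. For $x\in\prod_bJ_b$, formula \eqref{f.indep} shows that the values of $Q_a$ in $\bar x$ depend only on $(x_a,x_{a^+})$. Formula \eqref{f.grid} gives (S1).

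For (S2), let $u\in J_a$ and $c=a^-$. Choose $x$ with $x_a=u$, $x_c\notin J_c$, and $x_b\in J_b$ for $b\neq c$. By \eqref{f.witness} there is $y$ with $\bar x\go{c}\bar y$, $\bar y\models\nxt_a$, and $y_b\in J_b$ for $b\neq c$. As $c$ has the same state in both runs, $a$ sends the same to $c$ in round $1$ on inputs $u$ and $y_a$.

Replace $y_c$ by an element of $J_c$. By \eqref{f.indep} with $j=c$, the variable $\nxt_a$ stays true. Then replace $y_a$ by $u$. By \eqref{f.msg} and Lemma~\ref{lem.message}, it again stays true. Hence $\nxt_a(u,y_{a^+})$. We have a solution, and Lemma~\ref{lem.tiling} applies.
\end{proof}

\begin{proposition}\label{prop.intended}
If there is a periodic tiling, $\Theta_2$ is satisfiable in a finite $r$-round system.
\end{proposition}
\begin{proof}
Take a solution on $\mathbb Z_N$. An input consists of a \emph{datum} in $\mathbb Z_N$ and a \emph{mode}, open or closed. In every round each agent sends a pair to every other agent.
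\begin{itemize}
\item In the first components, the agents run the full-information protocol on their modes alone.
\item In round $1$ the second component is the sender's datum, except that each $a<3$ sends a blank to $a^+$.
\item In later rounds the second component is the sender's whole state if the sender learned in round $1$ that the recipient is open. Otherwise it is a blank.
\end{itemize}
The variable $\open_b$ reports the mode of $b$. Agent $a<3$ evaluates $Q_a$ on its own datum and the datum received from $a^+$ in round $1$. If it received nothing, these variables are false. Note that $a^+$ withholds its datum only from $a^-$. We check that $\theta$ is true in every failure-free run $\bar x$. Then $\Theta_2$ is true in those where all agents are open.

Formula \eqref{f.grid} holds by (S1). For \eqref{f.mode}, erase all data and second components. This maps runs to runs of a full-information system, preserving moves and tests. By Corollary~\ref{cor.cyl}, $w_j$ preserves the modes of the agents other than $j$.

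For \eqref{f.witness}, let $a^-$ be closed. It does not receive the datum of $a^+$ in round $1$, and later receives only blanks as second components. So its final state in $\bar x$ does not depend on that datum. By (S2) the datum can be changed so that $\nxt_a$ is true.

For \eqref{f.indep} and \eqref{f.msg}, let $B=A-j$ and $k\in B$. Consider a step $\rho\go{W_{B-k}}\sigma$ such that the members of $B$ survive in both runs and are open in $\rho$. We claim that
\[ \rho\sim_{B-k}^1\sigma\qquad\text{and}\qquad\rho\sim_B^0\sigma. \]
Open inputs are informed, and $B-k$ has level $1<r$, so Lemma~\ref{lem.rigid} gives the first relation. Since $|B-k|=n-2\geq r\geq2$, some member of $B-k$ receives both the mode and the datum of $k$ in round $1$. This gives the second relation.

In particular the members of $B$ stay open, so the claim applies all along a path of such steps. If $\bar x\models O_{A-j}$, a $w_j$-path from $\bar x$ therefore preserves the inputs of $A-j$. This proves \eqref{f.indep}. If $\bar x\models O_A$, a $w_{a,a^-}$-path from $\bar x$ preserves the inputs of $A-a$. As it never uses $k=a^-$, it also preserves the state of $a^-$ at time $1$, which contains the datum of $a$. This proves \eqref{f.msg}.
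\end{proof}

\begin{theorem}\label{thm.undec}
Let $n\geq3$ and $1\leq r\leq\tau$. Then $\Lambda_t^r$ is undecidable, and $\Lambda_t^{r,\fin}$ is not recursively enumerable. The same holds if only full-information systems are admitted.
\end{theorem}
\begin{proof}
Use $\Theta_1$ if $r=1$ or if only full-information systems are admitted, and $\Theta_2$ otherwise. The formula is computable from the domino system. By Propositions~\ref{prop.one}--\ref{prop.intended}, it is satisfiable in a finite admitted system if there is a periodic tiling, and in no admitted system if there is no tiling. By the theorem of Gurevich and Koryakov, both validity and validity over finite systems are undecidable.

A finite system has finitely many reachable states, so the formulas that fail in one can be enumerated. Their complement is undecidable, and hence not recursively enumerable.
\end{proof}

\section{Realizing impure complexes}\label{sec.real}

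We now build a protocol from a given model. Each agent takes a vertex as part of its input. In round $1$ the agents check whether their vertices fit together, without learning anything more. In the remaining rounds they spread an alarm if the check failed. The agents who hear no alarm end up in a cover of the model.

We first arrange that it suffices to check pairs. A model is \emph{flag} if every non-empty set of pairwise adjacent vertices is a simplex. Finite covers with this property are known \cite{ho}. We include a short proof for our setting.

\begin{lemma}\label{lem.flag}
For every finite $t$-bounded model $\C$ there is a cover $\D\to\C$ with $\D$ finite, $t$-bounded and flag.
\end{lemma}
\begin{proof}
Let $G$ be the vector space over $\mathbb Z_2$ with a basis vector $e_{X,v}$ for each facet $X$ and vertex $v\in X$. The vertices of $\D$ are the pairs $(v,g)$ with $g\in G$, with the colour and valuation of $v$. Its facets are the sets $X^h:=\{(v,h+e_{X,v})\mid v\in X\}$, for facets $X$ of $\C$ and $h\in G$. If $v\in X$, then $(v,g)$ lies in $X^h$ for exactly one $h$. So the first projection is a cover.

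Let $u_1,\dots,u_m$ be pairwise adjacent, where $m\geq3$ and $u_i=(v_i,g_i)$. For each pair choose a facet of $\D$ containing $u_i$ and $u_j$, and let $X_{ij}$ be its projection. Then $g_i+g_j=e_{X_{ij},v_i}+e_{X_{ij},v_j}$. Add these equations for the three pairs from distinct indices $1,i,j$. The left sides cancel, and $v_1,v_i,v_j$ are distinct, so $X_{1i}=X_{1j}$. Only one facet with this projection contains $u_1$, and it therefore contains all the $u_i$.
\end{proof}

\paragraph*{The protocol.}
Let $\D$ be finite, $t$-bounded and flag. Until Theorem~\ref{thm.real}, assume $n\geq5$ and $r\geq\tau+1$.

Extend each facet $X$ of $\D$ to a full simplex $X^+$ by adding new vertices, different ones for different facets. Call the new vertices \emph{ghosts} and the old ones \emph{real}. Let $\mathcal V$ be the vertex set of the extended complex, let $N=|\mathcal V|$, and let $\Omega\supseteq\mathcal V$ have $2N$ elements. For each $v\in\mathcal V$ fix a set $\Gamma(v)\subseteq\Omega$ of size $N$ whose intersection with $\mathcal V$ is the set of vertices adjacent to $v$.

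A \emph{check} is a triple $(a,b,h)$ of distinct agents. Its purpose is to verify, with the help of $h$, that the vertices of $a$ and $b$ are adjacent. An input of an agent $c$ is any choice of:
\begin{itemize}
\item a vertex $v_c\in\mathcal V$ of colour $c$, according to which we call $c$ real or a ghost;
\item for each check $(a,b,h)$ with $h\neq c$, a permutation $\kappa$ of $\Omega$, called a \emph{key};
\item for each check $(a,b,c)$, a pair $(z,Z)$ with $z\in Z\subseteq\Omega$ and $|Z|=N$;
\item at most one other agent, called its \emph{partner}, where a ghost must have a partner.
\end{itemize}
The input of $c$ determines its \emph{token} for each $d\neq c$. This is a list with the following entry for each check $(a,b,h)$, computed from the key or pair that $c$ holds for that check.
\[\begin{array}{l|l}
h\notin\{c,d\} & \kappa\\
\{c,d\}=\{a,h\} & \kappa(v_c)\text{ if }c=a,\quad z\text{ if }c=h\\
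\{c,d\}=\{b,h\} & \kappa(\Gamma(v_c))\text{ if }c=b,\quad Z\text{ if }c=h\\
\text{otherwise} & \text{a blank}
\end{array}\]

In round $1$, agent $c$ sends to each $d$ other than its partner its token for $d$. To its partner a real agent sends $\varepsilon$, and a ghost sends the message \textsf{alarm}. At time $1$, agent $c$ is \emph{calm} if it is real, received $\varepsilon$ from its partner (if it has one), and received from every other agent $d$ a token equal to its own token for $d$. Otherwise it is \emph{alarmed}. These terms apply only to agents that have not crashed.

In each later round, alarmed agents send \textsf{alarm} to everybody and stay alarmed. Calm agents send nothing, and become alarmed if they receive \textsf{alarm}. A calm final state of $c$ gets the valuation of $v_c$. Other final states get the empty valuation.

This defines a finite system $\Sys$. Although agents have perfect recall, \emph{a calm final state is determined by the agent's input}.

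\begin{lemma}\label{lem.agree}
No run ends with both a calm and an alarmed survivor.
\end{lemma}
\begin{proof}
First, it is impossible that at time $1$ one agent $c$ is alarmed and the other $n-1$ are calm. Nobody has then crashed in round $1$. If $c$ were a ghost, its partner would be alarmed, so $c$ is real. Let $d\neq c$. If $c$ is the partner of $d$, then $d$ received $\varepsilon$ from $c$. So $d$ is the partner of $c$, and $c$ received $\varepsilon$ as required. Otherwise $d$ received from $c$ a token equal to the one it sent to $c$. So $d$ is not the partner of $c$, and $c$ received the required token. Thus $c$ is calm after all.

Now suppose that a run ends with a calm survivor $b$ and an alarmed survivor. It has at most $\tau$ crashes. After round $1$, an agent can only be alarmed by one that was alarmed already. So at each time $s=1,\dots,r$ some agent is alarmed. For $s<r$, every agent alarmed at time $s$ crashes in round $s+1$, as otherwise it would alarm $b$.

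Hence each of the rounds $2,\dots,r$ has a crash. By the first paragraph, at least two agents have crashed or are alarmed at time $1$. As $r\geq2$, rounds $1$ and $2$ together have at least two crashes. This makes at least $r>\tau$ crashes, a contradiction.
\end{proof}

Let $\mathcal G$ be the submodel of $\C(\Sys)$ spanned by the calm final states. By Lemma~\ref{lem.agree} it is a union of connected components. Let $\pi$ map a calm final state of $c$ to the vertex $v_c$ in its input.

\begin{lemma}\label{lem.simplicial}
The map $\pi:\mathcal G\to\D$ is simplicial.
\end{lemma}
\begin{proof}
Let $a\neq b$ be calm survivors of a run. As $n\geq5$, there is an agent $h$ different from $a$, $b$ and their partners. Consider the check $(a,b,h)$, with the keys $\kappa_a,\kappa_b$ of $a,b$ and the pair $(z,Z)$ of $h$. Both $a$ and $b$ received a matching token from $h$, whether or not $h$ survived. So $\kappa_a(v_a)=z$ and $\kappa_b(\Gamma(v_b))=Z$.

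Also $\kappa_a=\kappa_b$. Unless $a$ and $b$ are each other's partners, one of them received a matching token from the other. If they are each other's partners, take $d\notin\{a,b,h\}$. Both received a matching token from $d$, so both keys equal that of $d$.

From $z\in Z$ we now get $v_a\in\Gamma(v_b)$. Both vertices are real, so they are adjacent in $\D$. As $\D$ is flag, the vertices of the calm survivors form a simplex.
\end{proof}

\begin{lemma}\label{lem.lift}
Let an input of agent $a$ with a real vertex $v_a$ be given, and a facet $X$ of $\D$ containing $v_a$. There is a run in which $a$ has this input, all survivors are calm, and their vertices form $X$.
\end{lemma}
\begin{proof}
Give each other agent its vertex in $X^+$. Consider a check $(b,c,h)$, and note that $v_b\in\Gamma(v_c)$. If $h\neq a$, give the key $\kappa$ of $a$ to all agents except $h$, and give $h$ the pair $(\kappa(v_b),\kappa(\Gamma(v_c)))$. If $h=a$, then $a$ holds a pair $(z,Z)$. Since $z\in Z$ and $|Z|=|\Gamma(v_c)|$, some permutation $\kappa$ has $\kappa(v_b)=z$ and $\kappa(\Gamma(v_c))=Z$. Give it to all other agents. Now any two agents have equal tokens for each other.

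Next choose partners. If $a$ has a partner, that agent gets $a$ as its partner. If there are at least two ghosts, each ghost still without a partner takes another ghost. If there is exactly one ghost $g$, and it has no partner yet, choose an agent different from $g$, $a$ and the partner of $a$, and make it and $g$ partners of each other. Nobody else has a partner. Then every ghost has a partner, and every partnership that involves a real agent is mutual.

Let each ghost crash in round $1$, reaching everyone except its partner. There are at most $t$ ghosts, because $\D$ is $t$-bounded. Each real agent receives $\varepsilon$ from its partner and matching tokens from all others, and so is calm at time $1$. Nobody sends anything afterwards.
\end{proof}

\begin{theorem}[Realization]\label{thm.real}
Suppose that $n\geq5$ and $r\geq\tau+1$, or that $n\geq3$ and $r\geq\tau+2$. For every finite $t$-bounded model $\C$ there are a finite $r$-round system $\Sys$, a union $\mathcal G$ of connected components of $\C(\Sys)$, and a cover $\mathcal G\to\C$.
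\end{theorem}
\begin{proof}
Take $\D$ from Lemma~\ref{lem.flag}. In the first case use the system above. The map $\pi$ preserves colours and valuations, and it is simplicial by Lemma~\ref{lem.simplicial}. Since a calm final state is determined by the input, Lemma~\ref{lem.lift} gives surjectivity and the lifting property. So $\pi$ is a cover, and we compose it with $\D\to\C$.

In the second case use the same system, except that nobody, not even a ghost, has a partner. In Lemma~\ref{lem.agree}, one crash in each of the rounds $2,\dots,r$ now already exceeds $\tau$, so the first paragraph of the proof is not needed. In Lemma~\ref{lem.simplicial}, any third agent can serve as $h$, and $a$ and $b$ compare their keys directly. In Lemma~\ref{lem.lift}, the ghosts crash in round $1$ after reaching everyone. The rest is unchanged.
\end{proof}

\section{The threshold}\label{sec.threshold}

\begin{theorem}\label{thm.main}
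Let $n\geq3$, $1\leq t<n$, $r\geq1$ and $\tau=\min(t,n-2)$.
\begin{enumerate}
\item If $r\leq\tau$, then $\Lambda_t^r$ is an undecidable proper extension of $\Lambda_t$, and $\Lambda_t^{r,\fin}$ is not recursively enumerable.
\item If $r\geq\tau+1$ and $n\geq5$, or if $r\geq\tau+2$, then $\Lambda_t^{r,\fin}=\Lambda_t^r=\Lambda_t$, and this logic is decidable.
\end{enumerate}
For $n\geq5$ the following are therefore equivalent: $r>\tau$; $\Lambda_t^r=\Lambda_t$; $\Lambda_t^r$ is decidable; $\Lambda_t^{r,\fin}$ is recursively enumerable.
\end{theorem}
\begin{proof}
Item 1 is Proposition~\ref{prop.extra} with Theorem~\ref{thm.undec}. For item 2, let $\phi\notin\Lambda_t$. By Lemma~\ref{lem.fmp}, $\phi$ is false somewhere in a finite $t$-bounded model. By Theorem~\ref{thm.real} and Lemma~\ref{lem.cover}, it is false somewhere in a union of components of the protocol model of a finite $r$-round system. The value of a formula in a simplex depends only on the component of that simplex, so $\phi\notin\Lambda_t^{r,\fin}$. The converse inclusions always hold, and decidability is Lemma~\ref{lem.fmp}.
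\end{proof}

The system $\mathbf{S5}^{\bowtie}$ of \cite{rvdk} is sound and complete for validity in all simplicial models, that is, for $\Lambda_{n-1}$.

\begin{corollary}
Let $t=n-1$. For $n\geq5$, $\mathbf{S5}^{\bowtie}$ is sound and complete for $r$-round systems if and only if $r\geq n-1$. For all $n\geq3$ it is sound and complete when $r\geq n$.
\end{corollary}

The protocol complexes of \cite{hkr} are those of full-information systems. For these, decidability has the same threshold, without exceptions for small $n$.

\begin{theorem}\label{thm.fip}
Let $n\geq3$, $1\leq t<n$ and $r\geq1$. Validity in $r$-round full-information systems is decidable if and only if $r>\tau$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm.undec} it remains to treat $r>\tau$. The state of an agent records the inputs of those agents from whom a chain of messages has reached it. A run with at least two survivors has at most $\tau$ crashes, and so has a round without a crash. From the end of that round, all live agents have recorded the same partial input vector. This partial vector is therefore constant on each component of the protocol model.

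Given a component, extend its partial vector to a vector $x$. In any run whose simplex lies in the component, replacing the input vector by $x$ changes no survivor's state. So the component is also a component of the system with input sets $\{x_a\}$. Up to isomorphism, the coloured complex of this system is a single finite complex that depends only on $n,t,r$. A formula is valid iff it is valid on this complex under all valuations of its variables.
\end{proof}

Finally, the restriction on $n$ in Theorem~\ref{thm.main} cannot simply be dropped.

\begin{proposition}
If $n=3$ and $r=\tau+1=2$, then $\Lambda_t^r\neq\Lambda_t$.
\end{proposition}
\begin{proof}
Call the agents $a,b,c$. Let $B=\{a,b\}$, let $w=a\,B?\,b\,B?$, and let
\[ \eta\ :=\ \top_B\wedge[w^4](K_ap_c\wedge K_b\neg p_c)\wedge[w^2]p_a\wedge\dia{w^3}\neg p_a. \]
Take a path of $ab$-edges $X_0,\dots,X_6$ in which $X_0$ and $X_1$ share their $a$-vertex. Let $p_a$ be false only in the $a$-vertex of $X_6$. Attach to every vertex an edge to a new $c$-vertex, where $p_c$ is true next to $a$-vertices and false next to $b$-vertices. This model is $1$-bounded, and $\eta$ is true in $X_0$.

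Suppose that $\rho\models\eta$ in a two-round system, and let $\rho\go{w^3}\sigma$ with $\sigma\models\neg p_a$. Suppose that in one of these two runs, with input vector $x$, agent $c$ reaches both $a$ and $b$ in round $1$. A move by $a$ leads from that run to the run with input vector $x$ in which $c$ crashes in round $2$, reaches $b$, and reaches $a$ iff it did so before. A move by $b$ then leads to $\bar x$. So $\rho\go{w^4}\bar x$, although $K_ap_c\wedge K_b\neg p_c$ is false in $\bar x$. This contradicts $\rho\models\eta$.

Hence $c$ crashes in round $1$ in both runs, and in $\rho$ it fails to reach some $i\in B$. Let $k$ be the other member of $B$. The messages exchanged between $a$ and $b$ are the same in $\rho$ and $\sigma$, because every move on the path preserves them. Form a run with the input of $i$ from $\rho$ and the inputs of $k$ and $c$ from $\sigma$. Let $c$ crash in round $1$, not reaching $i$, and reaching $k$ iff it does so in $\sigma$. By induction on time, $i$ has its states from $\rho$, and $k$ has its states from $\sigma$. So $\rho\go{w^2}\sigma$, contradicting $\rho\models[w^2]p_a$. Therefore $\neg\eta\in\Lambda_t^2\setminus\Lambda_t$.
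\end{proof}

\section{Comparison to the literature}\label{sec.comparison}

\paragraph{Logics of impure complexes.}
The completeness theorem of \cite{rvdk}, the study of bisimulation in \cite{bvdkr}, and the two-valued completeness theorems of \cite{gklr} concern classes of abstract complexes. Synchronous crash protocols are treated in \cite{gklr,nmn} as particular models, on which formulas are evaluated in order to show that a task is unsolvable. These works do not determine the formulas valid in all protocol models.

\paragraph{Attainable states of knowledge.}
Fagin, Halpern and Vardi \cite{fhv} showed that assumptions on a system can make states of knowledge unattainable and require further axioms. Lomuscio, van der Meyden and Ryan \cite{lmr} consider, as we do, synchronous agents with perfect recall and independent initial states. Their agents communicate by broadcast and do not fail, and one decidable extension of $\mathbf{S5}$ describes knowledge at all times. Naumov and Tao \cite{nt} obtain an additional axiom from the topology of a network. In our setting the network is complete, and the additional validities come from the bound on the number of rounds.

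\paragraph{Undecidability.}
Logics of knowledge and time with perfect recall become undecidable when common knowledge is added \cite{hv}. Solvability of finite tasks is undecidable in the wait-free model \cite{gako}, and a recent preprint reports this for synchronous Byzantine systems \cite{byz}. In these results the duration of the computation is unbounded. Here it is fixed, and undecidability comes from the unbounded input sets. By Corollary~\ref{cor.cyl}, the words $w_j$ act in full-information systems as quantifiers over inputs. That case is therefore close to the undecidability of three-dimensional cylindric algebras \cite{maddux}. The main further step is to make the reduction work for every protocol.

\paragraph{Techniques.}
Lemma~\ref{lem.chain} is a form of the lower bound argument of \cite{fl,ds,dm}, and the round without crashes in Theorem~\ref{thm.fip} is standard \cite{dm}. We add the converse, Lemma~\ref{lem.rigid}: with tests for life at the right places, the chains define the relations $\sim_B^s$ exactly under full information. In Section~\ref{sec.real}, the check in which two agents share a key and a third sees encoded values adapts the private protocols of Feige, Kilian and Naor \cite{fkn} to a setting without probabilities. The use of silence to convey information despite crashes is studied in \cite{gm}.

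\section{Further research}\label{sec.further}

\paragraph*{Three and four agents.}
For $n\in\{3,4\}$, decidability of $\Lambda_t^r$ remains open at the single value $r=\tau+1$. For $n=4$ we also do not know whether $\Lambda_t^{\tau+1}=\Lambda_t$.

\paragraph*{Restricted systems.}
Theorem~\ref{thm.real} realizes a model in some components of a protocol model, while all other runs end in alarm. This suffices for completeness, but one may ask which models are covered by an entire protocol model. The construction also relies on silence. The systems built in Section~\ref{sec.undec} never stay silent, so Theorem~\ref{thm.undec} also holds when every live agent must send to everybody in each round. We do not know the logic of those systems for $r>\tau$, nor what happens for $r\leq\tau$ if variables may describe inputs only.

\paragraph*{Other failures and group knowledge.}
With omission or Byzantine failures, the correct agents take the place of the survivors. It would be interesting to know whether decidability again begins where consensus becomes solvable. Distributed knowledge raises a different issue. Our protocol hides a facet from each single agent but not from pairs, so other constructions would be needed for that language.

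\end{document}
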